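\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\deff}{d_{\mathrm{eff}}}
\newcommand{\Cyc}{\mathrm{Cycle}}
\newcommand{\eps}{\varepsilon}

\title{The Query Complexity of Subspace Optimization\\ for Every Hessian Spectrum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Subspace methods see an objective only through function values or directional derivatives. They are expected to be most useful when the curvature is concentrated in a few unknown directions, and recent methods try to learn from past sketches. We determine how much any such method can gain on convex quadratics. Suppose that the Hessian has eigenvalues at most $\lambda_1\ge\dots\ge\lambda_d$ and unknown eigenvectors, and that a minimizer has norm at most $R$. Up to polylogarithmic factors in $N$, the number of queries that is necessary and sufficient for accuracy $\eps\le\lambda_1R^2/4$ is
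\[
N=\sum_{i=1}^d\min\Big\{\,i,\ \sqrt{\lambda_iR^2/\eps},\ \lambda_iR^2/\eps\,\Big\}.
\]
There is no further dependence on $d$ or $\lambda_1$. For $\lambda_i=i^{-a}$ with $a>2$, the complexity is $\eps^{-2/(a+2)}$, which is polynomially smaller than the $\eps^{-1/2}$ of accelerated random search. The lower bound covers every adaptive randomized rule for choosing points and directions. The upper bound is attained by a multilevel method that draws all its directions in advance and learns one small curvature model, which it keeps for the whole run. A variant whose only input is the budget is nearly optimal for all spectra at once. The characterization extends to nonquadratic functions whose Hessians stay within a constant factor of each other.
\end{abstract}

\section{Introduction}

This paper is about the cost of solving
\begin{equation}\label{eq:min}
\min_{x\in\R^d}f(x)
\end{equation}
when $f$ can be examined only a few scalars at a time. Except in Section~\ref{sec:nonquad}, the objective is of the following kind.

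\begin{assumption}\label{ass:f}
A radius $R>0$ and a \emph{profile} $\lambda=(\lambda_1\ge\dots\ge\lambda_d\ge0)$ are given, and the following hold.
\begin{itemize}
\item $f(x)=\frac12x^\top Hx-b^\top x$, where $H$ is symmetric positive semidefinite.
\item For each $i$, the $i$th largest eigenvalue $\lambda_i(H)$ is at most $\lambda_i$.
\item $f$ attains its minimum $f_*$ at a point $x_*$ with $\|x_*\|\le R$.
\end{itemize}
\end{assumption}

Nothing is assumed about the eigenvectors of $H$. A profile with few nonzero entries describes a function with an unknown active subspace. A decaying profile describes a function that has one only approximately.

In derivative-free optimization and in forward-mode algorithmic differentiation (AD), a gradient costs about $d$ times as much as a directional derivative. Subspace methods therefore work with a sketch $S^\top\nabla f(x)$, usually for a freshly drawn random matrix $S$. Menickelly~\cite{menickelly} proposed adding a direction that a linear bandit algorithm learns from earlier sketches. He observed gains over purely random sketching, including on problems of low effective dimension. His regret bound treats the gradients as exogenous. He left open whether an analysis of the optimization itself can explain the advantage over random selection, and whether sketched curvature can be put to use.

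We ask how well \emph{any} way of learning from past sketches can do. Our model is the following.

\begin{center}
\fbox{\parbox{0.92\textwidth}{
\textbf{Framework 1: A method with $q$ queries.}\\
For $k=1,\dots,q$, the method chooses $x_k,s_k,t_k\in\R^d$ and receives
\[
f(x_k),\qquad s_k^\top\nabla f(x_k),\qquad s_k^\top\nabla^2f(x_k)\,t_k .
\]
It then outputs $\hat x\in\R^d$. Every choice is a measurable function of the earlier answers and a random seed.}}
\end{center}

Let $Q(\lambda,R,\eps)$ be the least $q$ for which some method satisfies $f(\hat x)-f_*\le\eps$ with probability at least $2/3$, for each $f$ satisfying Assumption~\ref{ass:f}. On a quadratic, central differences reproduce a query exactly from a bounded number of function values. The derivative-free and forward-mode complexities thus agree up to a constant factor.

\subsection{Contributions}

For $\mu>0$, define
\begin{equation}\label{eq:N}
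N(\lambda,\mu):=\sum_{i=1}^d\min\Big\{i,\ \sqrt{\lambda_i/\mu},\ \lambda_i/\mu\Big\}.
\end{equation}
Our main result, Theorems~\ref{thm:upper} and~\ref{thm:lower} together, gives universal constants $c,C>0$ such that
\begin{equation}\label{eq:main}
\frac{c\,N}{\log^4(2N)}\ \le\ Q(\lambda,R,\eps)\ \le\ C\,N\log^5(2N),
\qquad N=N(\lambda,\eps/R^2),
\end{equation}
for every dimension, every profile and every $\eps\le\lambda_1R^2/4$. Some restriction on $\eps$ is needed, because the origin is already a solution when $\eps\ge\lambda_1R^2/2$.

Each eigenvalue in \eqref{eq:N} is charged the smallest of three prices. The price $\lambda_i/\mu$ is that of plain random search, and $\sqrt{\lambda_i/\mu}$ is that of acceleration. The price $i$ is the cost of adding an $i$th row to a stored curvature model. This last term measures what learning buys. It does not involve the size of $\lambda_i$ or the ambient dimension, because the eigenvectors themselves never have to be found.

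For example, let $\lambda_i=Li^{-a}$ with $a>2$, and put $\kappa=LR^2/\eps$. Up to logarithms, the query counts are as follows.
\begin{center}
\begin{tabular}{lcc}
\hline
Method & Queries & $a=4$\\
\hline
Random directions~\cite{yue} & $\kappa$ & $\kappa$\\
Random directions with momentum~\cite{yue} & $\kappa^{1/2}+d$ & $\kappa^{1/2}+d$\\
Full quadratic model on a random embedding & $\kappa^{2/a}$ & $\kappa^{1/2}$\\
Conjugate gradients on a random embedding & $\kappa^{1/a+1/(a+2)}$ & $\kappa^{5/12}$\\
This paper, upper and lower bound & $\kappa^{2/(a+2)}$ & $\kappa^{1/3}$\\
\hline
\end{tabular}
\end{center}
The third and fourth rows are baselines assembled from known tools. They use an embedding of dimension about $\kappa^{1/a}$ and, for the fourth row, the bounds of~\cite{al}.

Section~\ref{sec:method} gives the method. Every direction along which it differentiates is a Gaussian vector drawn before the first query. Section~\ref{sec:lower} gives the lower bound. Together they answer the question of~\cite{menickelly} for the class in Assumption~\ref{ass:f}. Choosing sketch directions adaptively cannot improve the worst case on any profile by more than a polylogarithmic factor. Retaining sketched curvature gives a polynomial improvement over two standard families of random subspace methods (Proposition~\ref{prop:sep}). Section~\ref{sec:practical} removes the need to know $\lambda$, $R$ and $\eps$, and treats nonquadratic objectives.

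\subsection{Related Work}

Random directions and random subspaces are analyzed in~\cite{ns,kozak,cr}. Random embeddings for functions with an exact active subspace appear in~\cite{wang}. Like~\cite{menickelly}, Ghosh et al.~\cite{ghosh} combine a remembered direction with a fresh random subspace.

The closest upper bounds are those of Yue et al.~\cite{yue}. For convex quadratics with $R$ fixed, they report $\tilde\cO(\Tr(H)/\eps)$ function values for random directions and $\tilde\cO(\Tr(H^{1/2})/\sqrt\eps+d)$ for a heavy-ball variant. Omiya, Poirion and Takeda study accelerated~\cite{omiya1} and line-search~\cite{omiya2} subspace methods under matrix smoothness. Akiyama~\cite{akiyama} obtains trace-norm bounds for nonconvex objectives, and Peng et al.~\cite{peng} prove lower bounds for nonconvex problems of low curvature trace. When the eigenbasis is known, sums of square roots arise in accelerated coordinate descent~\cite{az,nst}. Spectral decay with a full gradient oracle is treated in~\cite{al,liu}. We know of no earlier bound for scalar queries that contains the first term of the minimum in \eqref{eq:N}, and of no matching bounds for general profiles.

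Our method is built from ideas in numerical linear algebra. Recursive polynomial preconditioning goes back to Axelsson and Vassilevski~\cite{av}, and our degree-two polynomial is the scaled Newton step of Pan and Schreiber~\cite{ps}. Chains of spectral approximations with geometrically growing ridge parameters are used in~\cite{klmms}. Multilevel sketched preconditioners for matrices with large outlying eigenvalues are developed in~\cite{dmy,ds}, where the matrix is given and running time is the cost. Ridge problems restricted to random subspaces are analyzed in~\cite{lp}. What we add is a chain that can be applied through directional derivatives alone, at a total cost equal to \eqref{eq:N} up to logarithms.

Lower bounds for linear systems with matrix--vector queries are proved in~\cite{bhsw,dem}. From Braverman et al.~\cite{bhsw} we take the idea of turning a solver into an eigenvalue test by shifting and inverting. Definiteness testing from linear measurements is studied in~\cite{nsw}. For exact function values, Kerger~\cite{kerger} proves a nearly quadratic lower bound for Lipschitz convex functions, and Dorn et al.~\cite{dorn} obtain lower bounds by studying a random matrix under scalar quadratic measurements. We claim no priority for the flat-profile bound in Lemma~\ref{lem:block}. We give a short independent proof of the form that we need.

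\section{Preliminaries}

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|y\|_C^2=y^\top Cy$. Constants in $\cO(\cdot)$ are universal unless a parameter is said to be fixed. The effective dimension of $H$ at scale $\nu>0$ is
\[
\deff(\nu):=\Tr\big(H(H+\nu I)^{-1}\big)\le\sum_i\min\{1,\lambda_i/\nu\}.
\]
A \emph{Gaussian sketch of size $p$} is a matrix $S\in\R^{d\times p}$ with independent $\mathcal N(0,1/p)$ entries. We allow $p>d$. To $S$ and $\nu$ we associate
\begin{equation}\label{eq:KC}
K=SS^\top H+\nu I,\qquad C=H^{1/2}SS^\top H^{1/2}+\nu I,\qquad\text{so that}\quad H^{1/2}K=CH^{1/2}.
\end{equation}
The method works with $K$. Since $S^\top Hz=S^\top\nabla f(z)-S^\top\nabla f(0)$, applying $K$ costs $p$ queries once $S^\top\nabla f(0)$ is known. If $S^\top HS$ has also been stored, then applying
\begin{equation}\label{eq:woodbury}
K^{-1}=\nu^{-1}\big(I-S(S^\top HS+\nu I)^{-1}S^\top H\big)
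\end{equation}
costs $p$ queries too. The analysis works with the symmetric matrix $C$, in the variables $y=H^{1/2}x$. With $y_*=H^{1/2}x_*$, we have $f(x)-f_*=\frac12\|y-y_*\|^2$.

\begin{lemma}\label{lem:sketch}
There is a universal $c_0\ge1$ with the following property. Let $\delta\in(0,1)$ and $u\ge1$, and let $S$ be a Gaussian sketch of size $p\ge c_0\delta^{-2}(\deff(\nu)+u)$. Then, with probability at least $1-e^{-u}$,
\begin{equation}\label{eq:embed}
(1-\delta)(H+\nu I)\preceq C\preceq(1+\delta)(H+\nu I).
\end{equation}
\end{lemma}

\begin{proof}
Koltchinskii and Lounici~\cite{kl} prove the following. If $\hat\Sigma$ is the sample covariance of $p$ independent $\mathcal N(0,\Sigma)$ vectors and $\rho=\Tr\Sigma/\|\Sigma\|$, then for $u\ge1$, with probability at least $1-e^{-u}$,
\[
\|\hat\Sigma-\Sigma\|=\cO\Big(\|\Sigma\|\max\big\{\sqrt{\rho/p},\ \rho/p,\ \sqrt{u/p},\ u/p\big\}\Big).
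\]
Take $\Sigma=H(H+\nu I)^{-1}$, which has norm at most $1$ and trace $\deff(\nu)$. For $c_0$ large enough, we obtain $\|\Sigma^{1/2}(SS^\top-I)\Sigma^{1/2}\|\le\delta$. Conjugating by $(H+\nu I)^{1/2}$ gives \eqref{eq:embed}.
\end{proof}

The next lemma bounds the error of the regularized minimizer over the range of a sketch.

\begin{lemma}\label{lem:ridge}
The point $x_S=S(S^\top HS+\nu I)^{-1}S^\top b$ solves $Kx_S=SS^\top b$. If \eqref{eq:embed} holds, then
\[
\|H^{1/2}x_S-y_*\|_C^2\le\nu^2\|x_*\|^2/(1-\delta).
\]
\end{lemma}

\begin{proof}
The first claim follows from $KS=S(S^\top HS+\nu I)$. Multiply it by $H^{1/2}$ and use $b=Hx_*$ to get $CH^{1/2}x_S=(C-\nu I)y_*$. Hence $H^{1/2}x_S-y_*=-\nu C^{-1}y_*$. The squared $C$-norm of this vector is
\[
\nu^2y_*^\top C^{-1}y_*\le\frac{\nu^2}{1-\delta}\,x_*^\top H(H+\nu I)^{-1}x_*\le\frac{\nu^2\|x_*\|^2}{1-\delta}.\qedhere
\]
\end{proof}

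Finally, the single number \eqref{eq:N} controls the effective dimension over a range of scales.

\begin{lemma}\label{lem:count}
If $N(\lambda,\mu)\le4^J$ for an integer $J\ge1$, then
\begin{equation}\label{eq:scales}
\deff(4^j\mu)\le3\cdot2^{2J-j}\qquad\text{for }j=0,\dots,J.
\end{equation}
\end{lemma}

\begin{proof}
Put $r_i=\lambda_i/\mu$. The number $\min\{1,4^{-j}r_i\}$ is at most $2^{-j}\sqrt{r_i}$ and at most $2^{-j}r_i$. For $i\ge2^j$ it is also at most $2^{-j}i$. The other indices contribute at most $2^j$ in total. Therefore $\deff(4^j\mu)\le2^j+2^{-j}N(\lambda,\mu)\le2\cdot2^{2J-j}$.
\end{proof}

\section{A Multilevel Sketching Method for Framework 1}\label{sec:method}

Algorithm~\ref{alg:main} uses sketches $S_0,\dots,S_J$ with ridge parameters $\nu_j=4^j\mu$. Let $K_j$ and $C_j$ be the corresponding matrices \eqref{eq:KC}. The finest sketch has size about $N$ and is large enough to contain a good solution. The coarsest has size about $\sqrt N$, so we can afford to learn its entire curvature model. Each level is preconditioned by two calls to the next one. The number of calls doubles from one level to the next while the sketch size halves, so all levels cost the same.

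The scalar parameters depend only on $J$:
\begin{equation}\label{eq:params}
\begin{gathered}
\delta=\frac1{4J+1},\qquad\theta=\frac{1-\delta}{1+\delta}=\frac{2J}{2J+1},\qquad p_j=\lceil6c_0\delta^{-2}\rceil\,2^{2J-j},\\
a_J=1,\qquad\alpha_j=\frac{\theta^2a_{j+1}}4,\qquad a_j=\frac{4\alpha_j}{(1+\alpha_j)^2}\qquad(j=J-1,\dots,0).
\end{gathered}
\end{equation}
Define linear maps $\Cyc_j:\R^d\to\R^d$ by $\Cyc_J(z)=K_J^{-1}z$, evaluated through \eqref{eq:woodbury}, and, for $j<J$, by
\begin{equation}\label{eq:cycle}
u=\theta\,\Cyc_{j+1}(z),\qquad v=\theta\,\Cyc_{j+1}(K_ju),\qquad
\Cyc_j(z)=\frac{4\big((1+\alpha_j)u-v\big)}{(1+\alpha_j)^2}.
\end{equation}

\begin{algorithm}[h]
\DontPrintSemicolon
\textbf{(Inputs)} Integer $J\ge1$ and scale $\mu>0$.\;
\textbf{(Draw sketches)} For $j=0,\dots,J$, draw a Gaussian sketch $S_j$ of size $p_j$ and query $S_j^\top\nabla f(0)$.\;
\textbf{(Learn the coarse model)} Query and store $B=S_J^\top HS_J$.\;
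\textbf{(Minimize the coarse model)} $x\gets-S_J(B+\nu_JI)^{-1}S_J^\top\nabla f(0)$.\;
\For{$k=1,\dots,21J^2$}{
\textbf{(Update incumbent)} $x\gets x-\Cyc_0\big(S_0S_0^\top\nabla f(x)+\mu x\big)$.\;
}
\Return $\hat x=x$.\;
\caption{Multilevel Sketching with a Retained Curvature Model\label{alg:main}}
\end{algorithm}

The inner levels are not solved accurately. Accurate solves would cost an extra constant factor per level, and hence a power of $N$ overall. The next lemma shows that the loss in \eqref{eq:cycle} accumulates only additively.

\begin{lemma}\label{lem:cycle}
Suppose that \eqref{eq:embed} holds for every pair $(S_j,\nu_j)$. Then there are symmetric matrices $Z_j$ such that
\[
H^{1/2}\Cyc_j(z)=Z_jH^{1/2}z\quad\text{for all }z,\qquad a_jC_j^{-1}\preceq Z_j\preceq C_j^{-1}.
\]
Moreover, $a_0\ge1/(6J)$.
\end{lemma}

\begin{proof}
For $j=J$, take $Z_J=C_J^{-1}$ and use \eqref{eq:KC}. Suppose that the claim holds at level $j+1$. We have $\frac14(H+\nu_{j+1}I)\preceq H+\nu_jI\preceq H+\nu_{j+1}I$, so \eqref{eq:embed} gives
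\[
\tfrac\theta4\,C_{j+1}\preceq C_j\preceq\theta^{-1}C_{j+1}.
\]
Thus $Y=\theta Z_{j+1}$ satisfies $\alpha_jC_j^{-1}\preceq Y\preceq C_j^{-1}$. By \eqref{eq:KC} and \eqref{eq:cycle}, the required identity holds with
\[
Z_j=\frac{4\big((1+\alpha_j)Y-YC_jY\big)}{(1+\alpha_j)^2}.
\]
The matrix $C_j^{1/2}Z_jC_j^{1/2}$ equals $\phi(C_j^{1/2}YC_j^{1/2})$, where $\phi(t)=4t(1+\alpha_j-t)/(1+\alpha_j)^2$. This polynomial maps $[\alpha_j,1]$ onto $[a_j,1]$, which completes the induction. Finally,
\[
\frac1{a_j}=\frac1{4\alpha_j}+\frac12+\frac{\alpha_j}4\le\frac{\theta^{-2}}{a_{j+1}}+1.
\]
Hence $1/a_0\le(J+1)\theta^{-2J}\le e(J+1)\le6J$.
\end{proof}

We can now prove the upper bound in \eqref{eq:main}.

\begin{theorem}\label{thm:upper}
Let Assumption~\ref{ass:f} hold. Algorithm~\ref{alg:main} uses $\cO(J^54^J)$ directional derivatives, each along a column of some $S_j$. If \eqref{eq:scales} holds, and in particular if $N(\lambda,\mu)\le4^J$, then with probability at least $0.99$,
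\[
f(\hat x)-f_*\le\mu\|x_*\|^2.
\]
Consequently, $Q(\lambda,R,\eps)=\cO(N\log^5(2N))$ for $\eps\le\lambda_1R^2/4$ and $N=N(\lambda,\eps/R^2)$.
\end{theorem}

\begin{proof}
The setup costs at most $\sum_jp_j+p_J^2=\cO(J^44^J)$ queries. One evaluation of $\Cyc_0$ visits level $j$ exactly $2^j$ times, so it costs $\sum_j2^jp_j=\cO(J^34^J)$ queries. There are $21J^2$ evaluations, each preceded by $p_0$ queries. This proves the count.

Apply Lemma~\ref{lem:sketch} with $u=\log(100(J+1))\le3\cdot2^J$. By \eqref{eq:scales}, \eqref{eq:params} and a union bound, \eqref{eq:embed} holds at all levels with probability at least $0.99$. We work on this event. Note that $\delta\le1/5$ and $C_0\preceq\theta^{-1}C_J\preceq\frac32C_J$.

Let $x^{(j)}$ be the point of Lemma~\ref{lem:ridge} for $(S_j,\nu_j)$. Put $y^{(j)}=H^{1/2}x^{(j)}$ and $r=\|x_*\|$. That lemma gives
\[
\|y^{(0)}-y_*\|_{C_0}\le\sqrt{5/4}\,\mu r,\qquad\|y^{(J)}-y_*\|_{C_0}\le\sqrt{15/8}\;4^J\mu r.
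\]
The loop starts from $x^{(J)}$, and these two bounds give $\|y^{(J)}-y^{(0)}\|_{C_0}\le2\cdot4^J\mu r$. In particular, the initial error does not depend on $\lambda_1$.

Since $S_0S_0^\top\nabla f(x)+\mu x=K_0(x-x^{(0)})$, one iteration multiplies $y-y^{(0)}$ by $I-Z_0C_0$. By Lemma~\ref{lem:cycle}, this map contracts the $C_0$-norm by the factor $1-1/(6J)$. The whole loop therefore contracts it by at least $e^{-3.5J}\le4^{-J}/8$. For $\hat y=H^{1/2}\hat x$, it follows that
\[
\|\hat y-y_*\|_{C_0}\le\big(\sqrt{5/4}+1/4\big)\mu r\le\sqrt2\,\mu r.
\]
As $C_0\succeq\mu I$, we conclude that $f(\hat x)-f_*=\frac12\|\hat y-y_*\|^2\le\mu r^2$.

For the last statement, the condition on $\eps$ gives $N\ge1$. Take $\mu=\eps/R^2$ and $J=\max\{1,\lceil\log_4N\rceil\}$.
\end{proof}

\section{A Matching Lower Bound for Framework 1}\label{sec:lower}

In this section, $\mu=\eps/R^2\le\lambda_1/4$ and $Q=Q(\lambda,R,\eps)$. We need three lemmas. The first says that a method must explore a subspace about as large as the effective dimension. It is proved in Appendix~\ref{app:dim}.

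\begin{lemma}\label{lem:dim}
We have $\sum_i\min\{1,\lambda_i/\mu\}\le4001\,Q$.
\end{lemma}

The second says that one cannot reliably confirm that a matrix lies safely inside the unit ball without measuring all of it. A \emph{linear measurement} of a symmetric matrix $X$ returns $\Tr(EX)$ for a chosen symmetric matrix $E$.

\begin{lemma}\label{lem:test}
Let $n\ge2$ and $M=n(n+1)/2$. Consider a randomized test that makes fewer than $M$ adaptive linear measurements of a symmetric $n\times n$ matrix $X$. Suppose that it accepts with probability at least $1-\beta$ whenever $\|X\|\le1-1/M$, and with probability at most $\beta$ whenever $1-1/(2M)\le\|X\|\le1$. Then $\beta\ge1/(8M+1)$.
\end{lemma}

\begin{proof}
Draw $X$ uniformly from the $M$-dimensional convex body $\{\|X\|\le1\}$. By scaling, $\|X\|\le1-1/M$ with probability $(1-1/M)^M\ge1/4$. So the test accepts with probability at least $(1-\beta)/4$.

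Now fix the seed. After orthogonalizing the measurements and adding redundant ones, we may assume that they are the first $M-1$ members of an orthonormal basis $E_1,\dots,E_M$. Here $E_j$ depends only on $z_1,\dots,z_{j-1}$, where $z_i=\Tr(E_iX)$. By Fubini's theorem and induction on the dimension, $X\mapsto(z_1,\dots,z_M)$ is a bijection that preserves Lebesgue measure. Given $z_1,\dots,z_{M-1}$, the decision is therefore fixed and $X$ is uniform on a chord of the body.

The endpoints of the chord have operator norm $1$, and their difference has operator norm at most $2$. Any point within a fraction $1/(4M)$ of either end thus has norm at least $1-1/(2M)$. Averaging over the answers and the seed gives
\[
\beta\ \ge\ \Pr\Big[\text{accept and }\|X\|\ge1-\tfrac1{2M}\Big]\ \ge\ \frac{\Pr[\text{accept}]}{2M}\ \ge\ \frac{1-\beta}{8M}.\qedhere
\]
\end{proof}

A method for quadratics with condition number $\gamma$ in $n$ variables can carry out this test in about $n/\sqrt\gamma$ runs. Since the test needs about $n^2$ measurements, each run needs about $n\sqrt\gamma$ queries. The third lemma makes this precise and is proved in Appendix~\ref{app:block}.

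\begin{lemma}\label{lem:block}
If $3\le n\le d$, $2\le\gamma\le n^2$ and $\lambda_n\ge72\gamma\mu$, then $n\sqrt\gamma=\cO(Q\log^3n)$.
\end{lemma}

\begin{theorem}\label{thm:lower}
There is a universal $c>0$ such that, for every profile and every $\eps\le\lambda_1R^2/4$,
\[
Q(\lambda,R,\eps)\ge\frac{c\,N}{\log^4(2N)},\qquad N=N(\lambda,\eps/R^2).
\]
\end{theorem}

\begin{proof}
Let $N_i$ be the $i$th term of \eqref{eq:N}, and let $\mathcal I=\{i\ge3:\lambda_i\ge144\mu\}$. For $i\notin\mathcal I$ we have $N_i\le12\min\{1,\lambda_i/\mu\}$. By Lemma~\ref{lem:dim}, these terms sum to $\cO(Q)$.

For $i\in\mathcal I$, apply Lemma~\ref{lem:block} with $n=i$ and $\gamma=\min\{i^2,\lambda_i/(72\mu)\}$. This gives
\[
N_i\le\sqrt{72\gamma}=\cO\big(Q\,(\log^3i)/i\big).
\]
Moreover $i\le N$, because each of $N_1,\dots,N_i$ is at least $1$. Summing over $\mathcal I$ gives $N=\cO(Q\log^4(2N))$.
\end{proof}

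\subsection{Understanding Theorems~\ref{thm:upper} and~\ref{thm:lower}}

Let $k$ be the largest index with $\lambda_k/\mu\ge k^2$. Then
\begin{equation}\label{eq:split}
N(\lambda,\mu)=\frac{k(k+1)}2+\sum_{i>k}\min\big\{\sqrt{\lambda_i/\mu},\ \lambda_i/\mu\big\}.
\end{equation}
The first term is the number of entries of the Hessian on its leading $k$-dimensional eigenspace. A method pays this much for that eigenspace, up to logarithms, although it does not know where the eigenspace lies.

We write $\tilde\Theta$ for matching bounds up to powers of $\log\kappa$.

\begin{corollary}\label{cor:power}
Let $\kappa=LR^2/\eps\ge4$.
\begin{enumerate}
\item Fix $a>1$, and let $\lambda_i=Li^{-a}$ and $d\ge\kappa^{1/a}$. Then $Q=\tilde\Theta(\kappa^{1/a})$ if $a\le2$, and $Q=\tilde\Theta(\kappa^{2/(a+2)})$ if $a\ge2$.
\item Fix $s\in(0,1/2]$, and let $d\ge\kappa^s$. If the profile in Assumption~\ref{ass:f} is replaced by the condition $\Tr(H^s)\le L^s$, then the complexity is $\tilde\Theta(\kappa^{2s/(1+2s)})$ as $\kappa\to\infty$.
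\end{enumerate}
\end{corollary}

\begin{proof}
In the first case, $k=\lfloor\kappa^{1/(a+2)}\rfloor$ in \eqref{eq:split}. The terms with $i>\kappa^{1/a}$ sum to $\cO(\kappa^{1/a})$. The terms with $k<i\le\kappa^{1/a}$ equal $\sqrt\kappa\,i^{-a/2}$. They sum to $\cO(\kappa^{1/a})$, $\cO(\sqrt\kappa\log\kappa)$ or $\cO(k^2)$ according as $a<2$, $a=2$ or $a>2$. Conversely, $N\ge\max\{\lfloor\kappa^{1/a}\rfloor,k^2/2\}$.

In the second case, the class is contained in the one with profile $Li^{-1/s}$, which gives the upper bound. It contains the class whose profile has $n=\lfloor\kappa^{s/(1+2s)}\rfloor$ entries equal to $Ln^{-1/s}$, followed by zeros. For that profile, $N=n(n+1)/2$.
\end{proof}

Equivalently, the best error after $q$ queries decays like $q^{-a}$ for $1<a\le2$ and like $q^{-1-a/2}$ for $a\ge2$, up to logarithms. Two standard ways of using fresh random sketches provably miss the second rate.

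\begin{proposition}\label{prop:sep}
Fix $a>2$, and let $\lambda_i=Li^{-a}$, $\kappa=LR^2/\eps\ge8$ and $d\ge\kappa^{1/a}$. Consider a method that starts at $x_0=0$ and guarantees $\E f(x_T)-f_*\le\eps$ under Assumption~\ref{ass:f}.
\begin{enumerate}
\item Suppose that $x_{k+1}=\sum_{l\le k}c_{kl}P_l\nabla f(x_l)$, where the coefficients are prescribed and the $P_l$ are projections onto independent uniformly random subspaces of prescribed dimensions. Then $T=\Omega(\kappa^{1/2})$.
\item Suppose that $x_{k+1}$ minimizes $f$ over $x_k+\operatorname{range}(G_k)$, where the $G_k$ are independent standard Gaussian matrices with prescribed numbers of columns $m_k$. Then $\sum_km_k^2=\Omega(\kappa^{2/a})$. This sum is the order of the cost of building each quadratic model anew.
\end{enumerate}
\end{proposition}

\begin{proof}
In the first case, each $\E P_l$ is a multiple of $I$. Hence $\E x_T-x_*=-\psi(H)x_*$ for a fixed polynomial $\psi$ of degree at most $T$ with $\psi(0)=1$. Bernstein's inequality at $0$, applied to $u\mapsto u\,\psi(Lu^2)$ on $[-1,1]$, gives an $h\in[0,L]$ with $h\psi(h)^2\ge L/(2T+1)^2$. Take $H=he_1e_1^\top$ and $x_*=Re_1$. Jensen's inequality yields $(2T+1)^2\ge\kappa/2$.

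In the second case, take $H=\operatorname{diag}(\lambda)$ and $x_*=Re_i$ with $i=\lfloor(\kappa/8)^{1/a}\rfloor$, so that $\lambda_iR^2\ge8\eps$. Iteration $k$ multiplies $y-y_*$ by $I-\Pi_k$, where $\Pi_k$ projects onto $\operatorname{range}(H^{1/2}G_k)$. By sign symmetry, $\E\Pi_k$ is diagonal.

We claim that its $i$th diagonal entry $\pi_k$ is at most $(3m/i)^2$, where $m=m_k$. This is trivial if $3m\ge i$. Otherwise $2m+1<i$. Let $g_l^\top$ be the rows of $G_k$, and let $W=\sum_{l\le2m+1}g_lg_l^\top$. This Wishart matrix is independent of $g_i$ and has $\E W^{-1}=I/m$. Therefore
\[
\pi_k=\lambda_i\,\E\,g_i^\top(G_k^\top HG_k)^{-1}g_i\le\frac{\lambda_i}{\lambda_{2m+1}}\,\E\,g_i^\top W^{-1}g_i=\Big(\frac{2m+1}i\Big)^a\le\Big(\frac{3m}i\Big)^2.
\]
By Jensen's inequality, $\eps\ge4\eps\prod_k(1-\pi_k)^2$. Hence $\sum_k\pi_k\ge1/2$, and $\sum_km_k^2\ge i^2/18$.
\end{proof}

Algorithm~\ref{alg:main} also yields a guarantee in expectation. The best point among the origin and the outputs of $\cO(\log\kappa)$ independent runs has expected error at most $2\eps$.

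\section{Practical Considerations}\label{sec:practical}

\subsection{Running without spectral information}

Algorithm~\ref{alg:main} uses the profile only through $J$ and $\mu$. The first is set by the budget, and the second can be located from the data. Given $J$, put $k=2^{J+1}$ and proceed as follows.
\begin{enumerate}
\item Draw a standard Gaussian $G\in\R^{d\times(k+1)}$ and query $G^\top HG$ and $G^\top\nabla f(0)$. Compute
\[
\omega=\min\{w^\top G^\top HGw:\ w_{k+1}=1\}.
\]
\item If $\omega=0$, return a minimizer of $f$ over $\operatorname{range}(G)$.
\item Otherwise, run Algorithm~\ref{alg:main} with scale $2^\ell\omega$ for every integer $|\ell|\le4J+25$. Return the output with the least function value.
\end{enumerate}

\begin{theorem}\label{thm:universal}
This procedure uses $\cO(J^64^J)$ queries. Let $f$ be any convex quadratic with a minimizer $x_*$, and let $\mu>0$ satisfy $N(\lambda(H),\mu)\le4^J$. Then, with probability at least $0.95$, the output satisfies $f(\hat x)-f_*\le2\mu\|x_*\|^2$.
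\end{theorem}

\begin{proof}
The count follows from Theorem~\ref{thm:upper}. Write $\lambda_i=\lambda_i(H)$ and $\tau=\sum_{i>k}\lambda_i$. If $\tau=0$, then the first $k$ columns of $H^{1/2}G$ almost surely span the range of $H$. In that case $\omega=0$ and the output is an exact minimizer. Assume from now on that $\tau>0$.

We first show that $10^{-5}\tau\le\omega\le10^6(k+1)\tau$ with probability at least $0.97$. Let $g$ be the last column of $G$, and let $\Pi$ project onto the span of the first $k$ columns of $H^{1/2}G$. Then $\omega=g^\top Ag$, where $A=H^{1/2}(I-\Pi)H^{1/2}$ is independent of $g$ and $\Tr A\ge\tau$. Given $A$, we have
\[
\E e^{-s\omega}=\det(I+2sA)^{-1/2}\le(2s\tau)^{-1/2}\qquad(s>0).
\]
Taking $s=1/(2\eta\tau)$ gives $\Pr[\omega\le\eta\tau]\le\sqrt{e\eta}$, which is below $0.01$ for $\eta=10^{-5}$.

For the upper bound, work in an eigenbasis of $H$. Let $u$ be a unit vector orthogonal to the first $k$ rows of $G$. Up to sign it is uniform on the sphere, and it is independent of the other rows. Hence $\E\,u^\top G^\top HGu=\tau$, and $|u_{k+1}|\ge0.01/\sqrt{k+1}$ with probability at least $0.99$. Since $\omega\le u^\top G^\top HGu/u_{k+1}^2$, Markov's inequality gives the upper bound.

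Next, $\lambda_k/\mu<k^2$, since otherwise $N(\lambda,\mu)\ge k^2/2>4^J$. For $i>k$, the $i$th term of \eqref{eq:N} is therefore at least $\lambda_i/(k\mu)$. This gives $\tau\le k4^J\mu$. So $\mu_0=\min\{\mu,\tau\}$ lies in $[\tau/(2\cdot8^J),\tau]$, and one of the scales tried lies in $[\mu_0,2\mu_0]$.

Condition \eqref{eq:scales} holds at scale $\mu$ by Lemma~\ref{lem:count}. It holds at scale $\tau$ because $\deff(\tau)\le k+1\le3\cdot2^J$. Since $\deff$ is decreasing, it holds at every scale that is at least $\mu_0$. Theorem~\ref{thm:upper} completes the proof.
\end{proof}

Since $N(\lambda,\mu/2)\le2N(\lambda,\mu)$, this one procedure is optimal up to logarithms for all profiles and radii simultaneously.

\subsection{Nonquadratic objectives}\label{sec:nonquad}

The following assumption is a form of the relative smoothness and convexity used for subspace Newton methods~\cite{gower}. It covers, for instance, $f(x)=\sum_l\varphi_l(v_l^\top x)$ with $\varphi_l\in C^2$ and $1\le\varphi_l''\le\chi$, however ill conditioned the vectors $v_l$ are.

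\begin{assumption}\label{ass:stable}
The function $f$ is convex and twice continuously differentiable, and it has a minimizer with $\|x_*\|\le R$. The matrix $H=\nabla^2f(0)$ satisfies $\lambda_i(H)\le\lambda_i$ for all $i$. For some $\chi\ge1$, we have $\chi^{-1}H\preceq\nabla^2f(x)\preceq\chi H$ for all $x$.
\end{assumption}

Here we use the second directional derivatives in Framework~1, but only at the origin. Forward-mode AD provides them when it is applied twice.

\begin{theorem}\label{thm:stable}
Let $\eps\le\lambda_1R^2/4$ and $N=N(\lambda,\eps/R^2)$. Under Assumption~\ref{ass:stable}, accuracy $\eps$ can be reached with probability at least $2/3$ using
\[
\cO\big(\chi^3N\log^5(2\chi N)\log(\chi\lambda_1R^2/\eps)\big)
\]
queries. For every $\chi\ge1$, at least $cN/\log^4(2N)$ queries are necessary.
\end{theorem}

\begin{proof}
The class contains the quadratics of Assumption~\ref{ass:f}, so the lower bound is Theorem~\ref{thm:lower}.

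For the upper bound, put $\mu=\eps/(2\chi R^2)$ and $N'=N(\lambda,\mu)\le2\chi N$. We have $\deff(\mu)\le N'$. By Lemma~\ref{lem:sketch}, a Gaussian sketch $S$ of size $p=\cO(N')$ satisfies \eqref{eq:embed} with $\nu=\mu$ and $\delta=1/2$, with probability at least $0.99$. Work on this event, and set $F(w)=f(Sw)+\frac\mu2\|w\|^2$. Then
\[
\min F-f_*\le\frac\chi2\min_w\big(\|H^{1/2}Sw-y_*\|^2+\mu\|w\|^2\big)=\frac{\chi\mu}2\,y_*^\top C^{-1}y_*\le\chi\mu R^2=\frac\eps2.
\]
It therefore suffices to minimize $F$ to accuracy $\eps/2$.

Let $A=S^\top HS+\mu I$, so that $\chi^{-1}A\preceq\nabla^2F\preceq\chi A$. By \eqref{eq:embed}, $\lambda_i(A)\le\frac32(\lambda_i+\mu)$ for $i\le p$, where $\lambda_i=0$ for $i>d$. Hence $N(\lambda(A),\mu/4)\le\sqrt6\,(N'+2p)=\cO(N')$.

At the current point $w$, consider the model $m(z)=\nabla F(w)^\top z+\frac12z^\top Az$, with minimizer $z_*$ and minimum $m_*\le-\frac\mu2\|z_*\|^2$. A directional derivative of $m$ costs two queries to $f$. Apply Theorem~\ref{thm:upper} to $m$ with scale $\mu/4$. After $\cO(N'\log^5(2N'))$ queries, and with probability at least $0.99$, we obtain $z$ with $m(z)\le m_*/2$. The Hessian bounds give
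\[
F(w+z/\chi)\le F(w)+m(z)/\chi,\qquad\min F\ge F(w)+\chi m_*.
\]
Accept the step $z/\chi$ only if it decreases $F$. Each iteration then multiplies the expected gap by at most $1-0.99/(2\chi^2)$. The gap at $w=0$ is at most $\chi\lambda_1R^2/2$. By Markov's inequality, after $\cO(\chi^2\log(\chi\lambda_1R^2/\eps))$ iterations the gap is at most $\eps/2$ with probability at least $0.9$.
\end{proof}

In particular, the exponents in Corollary~\ref{cor:power} hold under Assumption~\ref{ass:stable} for every fixed $\chi$.

\section{Conclusions and Future Work}

We have determined, up to logarithms, how many function values or directional derivatives are needed to minimize a convex quadratic with any given spectral profile. Random directions suffice for optimality, provided that they are reused and that a curvature model is kept on about $\sqrt N$ of them.

Our results assume exact arithmetic and count only queries. We have not optimized the constants or tested the method numerically. The lower bound is a worst case over each profile, so it does not rule out gains from a bandit rule on particular problems.

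The main open question concerns convex functions that satisfy only $\nabla^2f\preceq H$. Theorem~\ref{thm:lower} still applies to them, but a stored curvature model may become useless as the incumbent moves. We do not know whether $\eps^{-2/(a+2)}$ queries suffice for that class when $a>2$. The logarithmic gap in \eqref{eq:main} and the effect of noise also remain open.

\begin{thebibliography}{99}\small
\bibitem{akiyama} S.~Akiyama. Revisiting the dimension dependence of zeroth-order optimization under Hessian trace-norm conditions. arXiv:2612.06907.
\bibitem{az} Z.~Allen-Zhu, Z.~Qu, P.~Richt\'arik, and Y.~Yuan. Even faster accelerated coordinate descent using non-uniform sampling. ICML, 2016.
\bibitem{al} O.~Axelsson and G.~Lindskog. On the rate of convergence of the preconditioned conjugate gradient method. \emph{Numer. Math.} 48, 1986.
\bibitem{av} O.~Axelsson and P.~S. Vassilevski. Algebraic multilevel preconditioning methods, I. \emph{Numer. Math.} 56, 1989.
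\bibitem{bhsw} M.~Braverman, E.~Hazan, M.~Simchowitz, and B.~Woodworth. The gradient complexity of linear regression. COLT, 2020.
\bibitem{cr} C.~Cartis and L.~Roberts. Scalable subspace methods for derivative-free nonlinear least-squares optimization. \emph{Math. Program.} 199, 2023.
\bibitem{dem} M.~Derezi\'nski, E.~N. Epperly, and R.~A. Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842.
\bibitem{dmy} M.~Derezi\'nski, C.~Musco, and J.~Yang. Faster linear systems and matrix norm approximation via multi-level sketched preconditioning. SODA, 2025.
\bibitem{ds} M.~Derezi\'nski and A.~Sidford. Approaching optimality for solving dense linear systems with low-rank structure. Preprint, 2025.
\bibitem{dorn} Y.~Dorn, D.~Dvinskikh, T.~Loginov, O.~Osmanov, A.~Shestakov, N.~Tupitsa, and A.~Gasnikov. Lower bounds for gradient-free convex optimization and convex-concave saddle-point problems. arXiv:2610.00345.
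\bibitem{ghosh} S.~Ghosh, C.~Z.~Q. Ng, P.-L. Poirion, and A.~Takeda. Gradient descent with stochastic subspaces via persistence of memory. arXiv:2609.18416.
\bibitem{gower} R.~M. Gower, D.~Kovalev, F.~Lieder, and P.~Richt\'arik. RSN: Randomized subspace Newton. NeurIPS, 2019.
\bibitem{klmms} M.~Kapralov, Y.~T. Lee, C.~Musco, C.~Musco, and A.~Sidford. Single pass spectral sparsification in dynamic streams. FOCS, 2014.
\bibitem{kerger} P.~Kerger. Closing the oracle-complexity gap in derivative-free convex optimization: A near-quadratic lower bound from exact function values. arXiv:2607.13335.
\bibitem{kl} V.~Koltchinskii and K.~Lounici. Concentration inequalities and moment bounds for sample covariance operators. \emph{Bernoulli} 23, 2017.
\bibitem{kozak} D.~Kozak, S.~Becker, A.~Doostan, and L.~Tenorio. A stochastic subspace approach to gradient-free optimization in high dimensions. \emph{Comput. Optim. Appl.} 79, 2021.
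\bibitem{lp} J.~Lacotte and M.~Pilanci. Adaptive and oblivious randomized subspace methods for high-dimensional optimization: Sharp analysis and lower bounds. arXiv:2012.07054.
\bibitem{lm} B.~Laurent and P.~Massart. Adaptive estimation of a quadratic functional by model selection. \emph{Ann. Statist.} 28, 2000.
\bibitem{liu} Y.~Liu, H.~Zhao, Y.~Xu, P.~Yue, and C.~Fang. Accelerated gradient algorithms with adaptive subspace search for instance-faster optimization. Preprint, 2023.
\bibitem{menickelly} M.~Menickelly. Augmenting subspace optimization methods with linear bandits. arXiv:2412.14278.
\bibitem{nsw} D.~Needell, W.~Swartworth, and D.~P. Woodruff. Testing positive semidefiniteness using linear measurements. FOCS, 2022.
\bibitem{ns} Yu.~Nesterov and V.~Spokoiny. Random gradient-free minimization of convex functions. \emph{Found. Comput. Math.} 17, 2017.
\bibitem{nst} Yu.~Nesterov and S.~U. Stich. Efficiency of the accelerated coordinate descent method on structured optimization problems. \emph{SIAM J. Optim.} 27, 2017.
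\bibitem{omiya1} G.~Omiya, P.-L. Poirion, and A.~Takeda. Randomized subspace Nesterov accelerated gradient. arXiv:2605.00740.
\bibitem{omiya2} G.~Omiya, P.-L. Poirion, and A.~Takeda. Randomized subspace gradient descent without smoothness information: Adapting to matrix smoothness. arXiv:2612.46709.
\bibitem{ps} V.~Pan and R.~Schreiber. An improved Newton iteration for the generalized inverse of a matrix, with applications. \emph{SIAM J. Sci. Stat. Comput.} 12, 1991.
\bibitem{peng} Y.~Peng, Z.~Tang, and W.~Jia. Lower bounds for smooth nonconvex zeroth-order optimization: The price of determinism under low curvature trace. arXiv:2610.27550.
\bibitem{wang} Z.~Wang, F.~Hutter, M.~Zoghi, D.~Matheson, and N.~de Freitas. Bayesian optimization in a billion dimensions via random embeddings. \emph{J. Artif. Intell. Res.} 55, 2016.
\bibitem{yue} P.~Yue, L.~Yang, C.~Fang, and Z.~Lin. Zeroth-order optimization with weak dimension dependency. COLT, 2023. arXiv:2307.05753.
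\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{lem:dim}}\label{app:dim}

\begin{proof}
First, $Q\ge1$. Indeed, the two instances with $H=\lambda_1e_1e_1^\top$ and $x_*=\pm Re_1$ have disjoint sets of $\eps$-solutions, so a method without queries cannot solve both with probability $2/3$.

Put $\sigma_i=\min\{\lambda_i,\mu\}$, $\tau=\sum_{i\ge2}\sigma_i$ and $m=3Q+1$. The sum in the lemma equals $1+\tau/\mu$. It therefore suffices to show that $\tau/\mu<1000m$. Suppose otherwise. In particular, $m\le d$.

Let $U$ be a Haar-distributed orthogonal matrix, and take $H=U\operatorname{diag}(\lambda)U^\top$ and $x_*=RUe_1$. Fix the seed of a method with $Q$ queries. Apply Gram--Schmidt to its $3Q$ query vectors and its output, in order, inserting a new direction whenever a vector is dependent on the earlier ones. This gives orthonormal vectors $w_1,\dots,w_m$ whose span contains $\hat x$.

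The answer to a query $(x,s,t)$ is determined by $U^\top x$, $U^\top s$ and $U^\top t$. Hence $w_j$ is a function of $U^\top w_1,\dots,U^\top w_{j-1}$. Given these images, Haar invariance and induction show that $U^\top$ is a uniformly random isometry between the two orthogonal complements. So $U^\top w_j$ is uniform among the unit vectors orthogonal to the earlier images. It follows that $U^\top\hat x$ lies in a uniformly random $m$-dimensional subspace, whatever the method does.

Represent this subspace as the range of a standard Gaussian $d\times m$ matrix with rows $g_i^\top$. Then
\begin{equation}\label{eq:dist}
2\big(f(\hat x)-f_*\big)\ge\min_{w\in\R^m}\big\{\lambda_1(g_1^\top w-R)^2+w^\top Ww\big\},\qquad W=\sum_{i\ge2}\sigma_ig_ig_i^\top.
\end{equation}
For a fixed unit vector $w$, the quantity $w^\top Ww$ is a weighted sum of independent $\chi^2_1$ variables. The weights are at most $\mu$ and sum to $\tau$. By~\cite[Lemma 1]{lm},
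\[
\Pr\big[|w^\top Ww-\tau|>2\sqrt{\mu\tau u}+2\mu u\big]\le2e^{-u}\qquad(u>0).
\]
Take $u=\tau/(100\mu)\ge10m$, for which the deviation is below $\tau/4$. A union bound over a $\frac14$-net of the sphere of size at most $9^m$ gives $\|W-\tau I\|\le\tau/2$, except with probability $2\cdot9^me^{-10m}<0.001$. By Markov's inequality, $\|g_1\|^2<\tau/(8\mu)$ except with probability $0.008$.

On these two events, the Cauchy--Schwarz inequality gives, for every $w$,
\begin{align*}
R^2\le\big(|g_1^\top w-R|+\|g_1\|\|w\|\big)^2
&\le\Big(\frac1{\lambda_1}+\frac{2\|g_1\|^2}\tau\Big)\Big(\lambda_1(g_1^\top w-R)^2+\frac\tau2\|w\|^2\Big)\\
&<\frac1{2\mu}\Big(\lambda_1(g_1^\top w-R)^2+w^\top Ww\Big).
\end{align*}
With \eqref{eq:dist}, this shows that $f(\hat x)-f_*>\mu R^2=\eps$ with probability above $0.99$, for every seed. This contradicts the definition of $Q$.
\end{proof}

\section{Proof of Lemma~\ref{lem:block}}\label{app:block}

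\begin{proof}
We use a method with $Q$ queries to build the test of Lemma~\ref{lem:test}. Every run of the method is stopped after $Q$ queries, even if an earlier failure has placed its input outside the class.

\emph{Step 1: solving linear systems.} Let $W$ be an unknown symmetric $n\times n$ matrix with $\gamma^{-1}I\preceq W\preceq I$, and let $v\ne0$ be a known vector. Suppose that we know $x$ and $r>0$ with $\|x-W^{-1}v\|\le r$. Initially, $x=0$ and $r=\gamma\|v\|$ will do. Define
\[
H=72\gamma\mu\,W,\qquad x_*=\frac Rr\,(W^{-1}v-x),\qquad b=Hx_*=72\gamma\mu\,\frac Rr\,(v-Wx),
\]
and pad these with zeros to dimension $d$. This instance satisfies Assumption~\ref{ass:f}, because $72\gamma\mu\le\lambda_n$. Both $H$ and $b$ are known affine functions of $W$. So each query can be answered with three linear measurements of $W$.

Let $z$ consist of the first $n$ coordinates of the output. On these coordinates $H\succeq72\mu I$, so a successful run has $\|z-x_*\|\le R/6$. Make $\cO(\log n)$ independent runs. By Hoeffding's inequality, a strict majority succeed except with probability $n^{-\ell}$, where $\ell$ is any prescribed constant. Select an output that is within $R/3$ of a strict majority of the outputs. Such an output exists, and it is within $R/2$ of $x_*$. We may then replace $(x,r)$ by $(x+rz/R,\,r/2)$.

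After $\cO(\log n)$ repetitions, we know $W^{-1}v$ up to an error of $n^{-\ell}\|v\|$. For any prescribed constant $\ell$, this uses $\cO(Q\log^2n)$ measurements and can be made to fail with probability at most $n^{-\ell}$.

\emph{Step 2: shifting and inverting.} Let $X$ be symmetric with $\|X\|\le1$, and let $M=n(n+1)/2$. Put $t=(\gamma-1)/(4M)$, so that $\gamma/(8M)\le t\le1/2$. For each choice of sign, define
\[
W_\pm=\frac1\gamma\Big(I+\frac{\gamma-1}2\,(I\pm X)\Big),\qquad Y_\pm=\frac{1+2t}\gamma\,W_\pm^{-1}.
\]
Then $\gamma^{-1}I\preceq W_\pm\preceq I$, and a measurement of $W_\pm$ amounts to a measurement of $X$. So Step~1 lets us multiply by $Y_\pm$ approximately. We always have $0\prec Y_\pm\preceq(1+2t)I$. In addition:
\begin{itemize}
\item If $\|X\|\le1-1/M$, then $Y_\pm\preceq I$ for both signs.
\item If $\|X\|\ge1-1/(2M)$, then one of $Y_\pm$ has an eigenvalue of at least $(1+2t)/(1+t)\ge1+t/2$.
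\end{itemize}

Let $T_j$ and $U_j$ be the Chebyshev polynomials of the first and second kinds. Let $g$ be uniform on the unit sphere of $\R^n$, and put
\[
m=\big\lceil t^{-1/2}\log_2(160M\sqrt n)\big\rceil.
\]
In the first case above, $\|T_m(Y_\pm)g\|\le1$ for both signs. In the second case, the inner product of $g$ with the relevant unit eigenvector has absolute value at least $1/(20M\sqrt n)$, except with probability $1/(20M)$. Here we use that a coordinate of $g$ has density at most $\sqrt n/2$. Also,
\[
T_m(1+t/2)\ge\tfrac12(1+\sqrt t)^m\ge\tfrac12\,2^{m\sqrt t}\ge80M\sqrt n.
\]
So in the second case $\|T_m(Y_\pm)g\|\ge4$ for one of the signs, except with probability $1/(20M)$.

\emph{Step 3: controlling the errors.} Fix a sign and write $Y=Y_\pm$. Using Step~1 for each product, compute
\[
u_0=g,\qquad u_1=Yu_0+\xi_1,\qquad u_{j+1}=2Yu_j-u_{j-1}+\xi_{j+1},
\]
where the errors satisfy $\|\xi_{j+1}\|\le\eta\|u_j\|$. The three-term recurrence gives
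\[
u_j=T_j(Y)g+\sum_{i=1}^jU_{j-i}(Y)\,\xi_i.
\]
The spectrum of $Y$ lies in $[0,\cosh(2\sqrt t)]$. For $j\le m$, both $T_j(Y)$ and $U_j(Y)$ therefore have norm at most
\[
\Gamma=(m+1)e^{2m\sqrt t}=n^{\cO(1)}.
\]
Choose $\eta=1/(2m\Gamma^2)$. Induction gives $\|u_j\|\le2\Gamma$ and $\|u_j-T_j(Y)g\|\le1$ for all $j\le m$. Since $m$ and $1/\eta$ are bounded by fixed powers of $n$, Step~1 supplies all $2m$ products to this accuracy with total failure probability at most $1/(20M)$.

The test accepts if and only if $\|u_m\|\le2$ for both signs. Its error probability is at most $1/(10M)<1/(8M+1)$. By Lemma~\ref{lem:test}, it cannot use fewer than $M$ measurements. Therefore
\[
M=\cO(mQ\log^2n)=\cO\big(Q\sqrt{M/\gamma}\,\log^3n\big).
\]
Since $\sqrt M\ge n/\sqrt2$, the lemma follows.
\end{proof}

\end{document}
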